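# Global Cardinality Minimization in Radiation Therapy Planning: An Additive Approximation Scheme for Coplanar Parallel Beams

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the fluence map optimization problem that trades the squared error of the tumor dose against the number of overdosed healthy voxels. The problem is NP-hard. We show that its global optimum can nevertheless be approximated in deterministic polynomial time when the dose comes from a fixed number of coplanar parallel beams with separated directions, bounded beamlet density and bounded penumbra. The error is additive and, in normalized units, is an arbitrarily small fixed fraction of the number of voxels. The organs and the nonnegative dose coefficients may otherwise be arbitrary. The same algorithm approximates all achievable dose-volume histograms of a fixed number of organs. It works by listing all stationary points of a continuous approximation to a prescribed accuracy, and its analysis uses the inverse theorem for the Gowers norms. Unless P = NP, the running time cannot be polynomial in the inverse accuracy, and the restriction on the beam directions cannot be dropped. The exponent of our running time is large, and we make no claim of practical efficiency.

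## 1 Introduction

This paper concerns the following cardinality minimization problem (CMP), which Ahn, Gangammanavar and Troxell [1] use to plan intensity-modulated radiation therapy (IMRT):

$$
\begin{aligned}
\min_{\mathbf x,\mathbf y}\ \ & \sum_{v\in\mathcal T}(x_v-\mu)^2+\lambda\sum_{i=1}^m\big\|(\max\{x_v-\tau_i,0\})_{v\in\mathcal H_i}\big\|_0\\
\text{subject to}\ \ & x_v=\sum_{b\in\mathcal B}d_{vb}y_b\quad\forall v\in\mathcal V,\qquad \underline y\le y_b\le\bar y\quad\forall b\in\mathcal B .
\end{aligned}\tag{1}
$$

A *plan* $\mathbf y$ assigns an intensity in $[\underline y,\bar y]$ to each beamlet $b\in\mathcal B$, and $x_v$ is the resulting dose in voxel $v\in\mathcal V$. The tumor $\mathcal T\subseteq\mathcal V$ has prescription $\mu$, and organ $\mathcal H_i\subseteq\mathcal V$ has threshold $\tau_i$. We write $f_0(\mathbf y)$ for the quadratic term and $\nu_i(\mathbf y)$ for the number of overdosed voxels in $\mathcal H_i$.

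Voxel counts create multiple local minima [6] and make fluence map optimization NP-hard [18]. Mixed-integer models [17] represent the counts exactly but have no polynomial time bound. Convex restrictions [9] are efficient but conservative, and nonconvex relaxations [15] come with convergence guarantees rather than global ones. Ahn et al. [1] give two difference-of-convex approximations of (1), with conditions under which they recover local minimizers.

Those authors also ask when their approximation can be solved globally. Their criterion [1, Proposition 2.9] assumes strong convexity, which (1) need not have, and it fails as stated. For example, $(x-3)^2+10\min\{1,\max\{x,0\}\}$ on $[-5,5]$ meets its hypotheses, yet the local minimizer $x=3$ is worse than $x=0$. To our knowledge, no polynomial-time approximation scheme was known for (1) with an arbitrary fixed number of beams.

Additive schemes are known for constraint satisfaction problems that are dense [4, 8] or have small threshold rank [2]. With $K$ beams, an $N\times N$ slice has $\Theta(N)$ variables but only $N^2$ constraints of arity at least $K$, so it is not dense when $K\ge3$. Nor need its threshold rank be small. In the simplest three-beam model the constraints have indices $(i,j,i+j)$, and the graph joining a variable to the remaining pair is a disjoint union of stars.

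### 1.1 Motivating application

In coplanar IMRT, the gantry stops at a few angles around the patient. We adopt the parallel-beam idealization, in which each beamlet deposits dose near a straight ray. Let $\mathcal V=[N]^2\times[Z]$, where the last coordinate indexes the slices. Our assumptions involve positive integers $K,w$ and an angle $\alpha\in(0,\pi/2]$.

**(A1)** There are unit vectors $\mathbf u_1,\dots,\mathbf u_K\in\mathbb R^2$, normal to the beam axes, with $|\langle\mathbf u_k,\mathbf u_l\rangle|\le\cos\alpha$ for $k\ne l$. Each beamlet $b$ has a direction $k(b)\in[K]$ and a position $(s_b,z_b)\in\mathbb R^2$. Any unit square contains the positions of at most $w$ beamlets of each direction.

**(A2)** We have $d_{vb}=0$ unless $|\langle\mathbf u_{k(b)},(v_1,v_2)\rangle-s_b|\le w$ and $|v_3-z_b|\le w$.

**(A3)** We have $0\le d_{vb}\le1$, $\ 0\le\underline y\le\bar y\le1$, and $0\le\mu\le1$.

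Opposed beams share a direction. Assumption (A2) bounds the penumbra. Apart from nonnegativity, (A3) is a choice of units. We assume no regularity of the organs or of the coefficients along a ray. All data, including the geometry, are rational and given explicitly.

### 1.2 Contribution

We prove three groups of results.

1. *A global approximation scheme.* Fix $K,\alpha,w,m$ and $\varepsilon>0$. Under (A1)–(A3), we compute in polynomial time a list of plans such that every plan $\mathbf y$ is matched by a listed plan $\mathbf y'$ with
$$f_0(\mathbf y')\le f_0(\mathbf y)+\varepsilon|\mathcal V|,\qquad \nu_i(\mathbf y')\le\nu_i(\mathbf y)+\varepsilon|\mathcal V|\quad\forall i\in[m].$$
The thresholds $\tau_i$ are not relaxed. One list serves every $\lambda$ and every choice of upper limits on the counts (Theorem 3.2 and Corollary 3.3).

2. *Listing the stationary points of a continuous approximation.* For the underlying planar problem, we list all stationary points of a regularized multilinear relaxation to any fixed accuracy (Theorem 2.4). We build them on intervals of doubling length. A second-order correction prevents errors from accumulating, and a covering bound prevents the lists from growing.

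3. *Limits of approximation.* Unless P = NP, no such scheme runs in time polynomial in $1/\varepsilon$, even for two beams. If $K$ and $\alpha$ are unrestricted, some fixed $\varepsilon$ is already NP-hard to attain (Propositions 3.4 and 3.5).

The covering bound rests on the inverse theorem of Green, Tao and Ziegler [13], which enters only the analysis. Covering numbers of gradients, and their connection with mean-field fixed points, appear in [5, 7]. Enumerating small samples is the basic device of [4].

### 1.3 Notation

Let $[n]=\{1,\dots,n\}$, and let $|\cdot|$ denote the Euclidean norm of a vector or the size of a set. For functions on a finite set $I$, we put
$$\|F\|_I=\frac1{|I|}\sum_{j\in I}|F(j)|,\qquad \langle f,F\rangle_I=\frac1{|I|}\sum_{j\in I}f(j)F(j).$$
An $\eta$-*net* of a set is a collection of points that comes within $\eta$ of each of its elements. The probability simplex in $\mathbb R^q$ is $\Delta$. The Euclidean projection onto $\Delta$ is $\Pi$, which we apply to functions pointwise.

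### 1.4 Organization

In §2 we analyze the continuous approximation in the plane. In §3 we apply it to (1) and prove the hardness results. We conclude in §4. Appendix A contains the argument involving Gowers norms.

## 2 A Tractable Continuous Approximation in the Plane

Fix integers $K\ge3$, $q$ and $\rho$, and an angle $\alpha$. Let $\mathbf u_1,\dots,\mathbf u_K$ be as in (A1). In this section, $C$ denotes a constant that depends only on $K,\alpha,\rho,q$ and may change from line to line. Polynomial time means polynomial in the number $n$ below and in the bit length of the data.

### 2.1 Formulation

Let $n\ge2$ be a power of two, and let $J=\{-n,\dots,n-1\}$. We are given a family of *sites* $p\in\mathbb R^2$ with $|p|<n$. Repetitions are allowed, but each unit disc contains at most $\rho$ sites. In direction $k$, site $p$ lies in the *strip* with index
$$j_k(p)=\lfloor\langle\mathbf u_k,p\rangle\rfloor\in J.$$
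Strips of different directions meet in a parallelogram of diameter at most $2/\sin\alpha$. Hence
$$\big|\{p: j_k(p)=j,\ j_l(p)=j'\}\big|\le C\qquad\text{for all }k\ne l\text{ and all }j,j'.\tag{2}$$
In particular, each strip contains at most $Cn$ sites.

An *assignment* gives each pair $(k,j)\in[K]\times J$ a label in $[q]$. Each site has a table $\phi_p:[q]^K\to[-1,1]$, which is evaluated at the labels of its $K$ strips. We relax the label of $(k,j)$ to a vector $\xi_k(j)\in\Delta$ and set
$$\phi_p(\xi)=\sum_{\mathbf a\in[q]^K}\phi_p(\mathbf a)\prod_{k=1}^K\xi_k(j_k(p))_{a_k}.$$
For $\beta\ge1$, our continuous approximation is
$$\min_{\xi}\ \frac1n\sum_p\phi_p(\xi)+\frac1{2\beta}\sum_{k,j}|\xi_k(j)|^2.\tag{3}$$

Let $\nabla_k\phi_p$ be the gradient of $\phi_p$ with respect to $\xi_k(j_k(p))$. Define the *field*
$$g_k(\xi)(j)=\frac1n\sum_{p:\,j_k(p)=j}\nabla_k\phi_p(\xi).$$
The first-order condition for (3) is $\xi_k=\Pi(-\beta g_k(\xi))$ for all $k$.

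**Definition 2.1.** A point $\xi$ is $\delta$-*stationary* if $|\xi_k(j)-\Pi(-\beta g_k(\xi)(j))|\le\delta$ for all $k$ and $j$.

We will repeatedly use Maurey's sampling lemma [16].

**Lemma 2.1.** *Let $\mathcal A$ be a set of functions $I\to\mathbb R^q$ whose values have norm at most $a$. For every $M\ge1$, each $F\in\operatorname{conv}\mathcal A$ is within $a/\sqrt M$, in $\|\cdot\|_I$, of an average of $M$ members of $\mathcal A$, with repetitions allowed.*

*Proof.* Draw $M$ independent members with mean $F$. At each $j$, their average has mean squared error at most $a^2/M$. Its expected distance from $F$ is therefore at most $a/\sqrt M$. □

### 2.2 Local fields

For a power of two $L\le n$, partition $J$ into *dyadic intervals* of $L$ consecutive integers. A choice of such intervals $I_1,\dots,I_K$ defines a *cell* of size $L$,
$$W=\{p: j_k(p)\in I_k\ \ \forall k\}.$$
Its *local field* in direction $k$ is
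$$D_{W,k}(\xi)(j)=\frac1L\sum_{p\in W:\,j_k(p)=j}\nabla_k\phi_p(\xi),\qquad j\in I_k.$$
It depends only on the restrictions $\xi_l|_{I_l}$ with $l\neq k$. By (2), its values have norm at most $C$.

Let $\mathcal W_{k,I}$ be the set of nonempty cells with $I_k=I$. If there are none, let it consist of one empty cell. There are $2n/L$ choices for the interval in a second direction, and these two intervals leave at most $C$ choices for the rest. Thus $|\mathcal W_{k,I}|\le Cn/L$, and
$$g_k(\xi)|_I=\frac{\kappa_{k,I}}{|\mathcal W_{k,I}|}\sum_{W\in\mathcal W_{k,I}}D_{W,k}(\xi),\qquad \kappa_{k,I}:=\frac{L|\mathcal W_{k,I}|}{n}\le C.\tag{4}$$

The next lemma turns an approximation of $\xi$ with error $\eta$ into a short list of approximations of the local field, one of which has error $O(\eta^2)$.

**Lemma 2.2.** *Let $W$ be a cell of size $L$, and let $\eta\in(0,1]$ be a fixed rational. Suppose that $\xi$ and $\zeta$ take values in $\Delta$, with $\|\xi_l-\zeta_l\|_{I_l}\le\eta$ for all $l\ne k$. Then:*

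*(a) $\|D_{W,k}(\xi)-D_{W,k}(\zeta)\|_{I_k}\le C\eta$.*

*(b) From $\zeta$, without knowing $\xi$, one can compute in polynomial time a list containing a function within $C\eta^2$ of $D_{W,k}(\xi)$.*

*Proof.* Put $e=\xi-\zeta$. The map $\nabla_k\phi_p$ is multilinear in $K-1$ vectors and has bounded coefficients. Therefore
$$\nabla_k\phi_p(\xi)=\nabla_k\phi_p(\zeta)+\sum_{l\ne k}B_{p,l}\,e_l(j_l(p))+r_p,$$
where the $q\times q$ matrices $B_{p,l}$ are determined by $\zeta$ and have entries in $[-1,1]$, and
$$|r_p|\le C\sum_{l<l',\ l,l'\ne k}|e_l(j_l(p))|\,|e_{l'}(j_{l'}(p))|.$$
Each product involves two different directions. By (2), the contribution of the remainders to the local field has norm at most
$$\frac1{L^2}\sum_{p\in W}|r_p|\le C\sum_{l<l',\ l,l'\neq k}\|e_l\|_{I_l}\|e_{l'}\|_{I_{l'}}\le C\eta^2.$$

The linear terms contribute
$$E=\frac1L\sum_{l\ne k}\ \sum_{i\in I_l}\ \sum_{a\in[q]}e_l(i)_a\,A_{l,i,a}.$$
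Here $A_{l,i,a}(j)$ is the sum of the $a$-th columns of $B_{p,l}$ over the sites $p\in W$ with $j_k(p)=j$ and $j_l(p)=i$. By (2), $|A_{l,i,a}(j)|\le C$. The coefficients in $E$ have absolute sum at most $Kq\eta$, so
$$E\in Kq\eta\cdot\operatorname{conv}\{\pm A_{l,i,a}\}.$$
This proves (a).

For (b), list $D_{W,k}(\zeta)$ plus each average of $M=\lceil\eta^{-2}\rceil$ functions of the form $\pm Kq\eta A_{l,i,a}$. There are at most $(2KqL)^M$ such averages. By Lemma 2.1, one of them is within $C\eta^2$ of $E$. □

### 2.3 Covering the local fields

A local field depends on $\Theta(L)$ variables. We now show that, at any fixed accuracy, it has only polynomially many possible values. The following consequence of the inverse theorem is proved in Appendix A.

**Lemma 2.3.** *For every $\eta>0$ there are $c_\eta,C_\eta>0$, depending only on $\eta,K,\alpha$, with the following property. For each interval $I$ of $L\ge2$ integers, there is a family $\mathcal Z$ of at most $L^{C_\eta}$ functions $I\to[-1,1]$ such that the following implication holds. Suppose that $h_1,\dots,h_K:\mathbb Z\to[-1,1]$ are each supported on $L$ consecutive integers, that $h_1$ is supported on $I$, and that*
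$$\Big|\int_{\mathbb R^2}\prod_{k=1}^Kh_k(\lfloor\langle\mathbf u_k,x\rangle+a_k\rfloor)\,dx\Big|\ge\eta L^2$$
*for some $\mathbf a\in\mathbb R^K$. Then $|\langle h_1,\psi\rangle_I|\ge c_\eta$ for some $\psi\in\mathcal Z$.*

The lemma involves neither the sites nor their tables. The first two steps of the next proof account for them.

**Proposition 2.4.** *For every $\eta>0$ there is a constant $C'_\eta$, depending only on $\eta,K,\alpha,\rho,q$, with the following property. For each cell $W$ of size $L\ge2$ and each $k$, the set of all local fields $D_{W,k}(\zeta)$ has an $\eta$-net of size at most $L^{C'_\eta}$.*

*Proof.* Take $k=1$. Each coordinate of $D_{W,1}(\zeta)$ is a sum of $q^{K-1}$ functions of the form
$$F(j)=\frac1L\sum_{p\in W:\,j_1(p)=j}\theta(p)\prod_{l=2}^Kf_l(j_l(p)).\tag{5}$$
Here $\theta(p)$ is a fixed entry of the table $\phi_p$, and $f_l:I_l\to[-1,1]$. It suffices to fix $\theta$ and, for arbitrary $\eta$, find a $2\eta$-net of polynomial size for the functions (5).

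*Step 1: A reference inner product.* For $\mathbf j\in\mathbf I:=I_1\times\dots\times I_K$, let $\omega(\mathbf j)$ be the Lebesgue measure of
$$\{(x,\mathbf a)\in\mathbb R^2\times[-1,1]^K:\ \lfloor\langle\mathbf u_l,x\rangle+a_l\rfloor=j_l\ \ \forall l\}.$$
For each $\mathbf a$, the first two intervals confine $x$ to a parallelogram. Hence $\sum_{\mathbf j\in\mathbf I}\omega(\mathbf j)\le2^KL^2/\sin\alpha$.

Suppose that $\mathbf j$ is the index vector of a site $p$. If $|x-p|\le1/2$, each $a_l$ has an admissible interval of length at least $1/2$. Hence $\omega(\mathbf j)\ge2^{-K}\pi/4$.

For functions $P,P'$ on $\mathbf I$, put $(P,P')=L^{-2}\sum_{\mathbf j}\omega(\mathbf j)P(\mathbf j)P'(\mathbf j)$. Let $\Theta(\mathbf j)$ be the sum of $\theta(p)/\omega(\mathbf j)$ over the sites with index vector $\mathbf j$, or zero if there are none. By (2), $|\Theta|\le C$.

For a tuple $f=(f_1,\dots,f_K)$ of functions $f_l:I_l\to[-1,1]$, put $P_f(\mathbf j)=\prod_lf_l(j_l)$. With $F$ as in (5), and for some constant $C_0$,
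$$\langle f_1,F\rangle_{I_1}=(\Theta,P_f),\qquad(\Theta,\Theta)\le C_0,\qquad(P_f,P_f)\le C_0.$$

*Step 2: Removing the tables.* Let $\mathcal S=\{f:(\Theta,P_f)\ge\eta\}$ and $\eta'=\eta^2/(2C_0)$. Suppose that $f^1,\dots,f^t\in\mathcal S$ satisfy $|(P_{f^r},P_{f^{r'}})|\le\eta'$ for $r\ne r'$. The Cauchy–Schwarz inequality gives
$$t^2\eta^2\le\Big(\Theta,\sum_rP_{f^r}\Big)^2\le C_0(tC_0+t^2\eta'),$$
so $t\le2C_0^2/\eta^2$.

Choose a maximal such family. Then every $f\in\mathcal S$ satisfies $|(P_f,P_{f^r})|>\eta'$ for some $r$. This includes the members of the family, because $(P_f,P_f)\ge\eta^2/C_0$ on $\mathcal S$.

Put $h_l=f_lf_l^r$, extended by zero. By the definition of $\omega$,
$$L^2(P_f,P_{f^r})=\int_{[-1,1]^K}\int_{\mathbb R^2}\prod_lh_l(\lfloor\langle\mathbf u_l,x\rangle+a_l\rfloor)\,dx\,d\mathbf a.$$
Thus the hypothesis of Lemma 2.3 holds with $2^{-K}\eta'$ in place of $\eta$. Let $\mathcal Z$ and $c$ be the resulting family and constant, and set
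$$\mathcal Z'=\{0\}\cup\{\pm f_1^r\psi:\ r\in[t],\ \psi\in\mathcal Z\}.$$
This family has polynomial size. Every $f\in\mathcal S$ satisfies $\langle f_1,\psi\rangle_{I_1}\ge c$ for some $\psi\in\mathcal Z'$.

*Step 3: From test functions to a net.* We use a duality argument of the kind surveyed in [11]. Since $\langle f_1,F\rangle_{I_1}\le C_0$, Step 2 shows that every $F$ in (5) satisfies
$$\langle f_1,F\rangle_{I_1}\le\eta+\frac{C_0}{c}\max_{\psi\in\mathcal Z'}\langle f_1,\psi\rangle_{I_1}\qquad\text{for all }f_1:I_1\to[-1,1].$$
Let $\mathcal K=(C_0/c)\operatorname{conv}\mathcal Z'$. The minimax theorem gives
$$\min_{H\in\mathcal K}\|F-H\|_{I_1}=\max_{f_1}\min_{H\in\mathcal K}\langle f_1,F-H\rangle_{I_1}\le\eta.$$
By Lemma 2.1, $\mathcal K$ has an $\eta$-net of size at most $|\mathcal Z'|^M$, where $M=\lceil C_0^2/(c\eta)^2\rceil$. This is the required $2\eta$-net. □

### 2.4 Listing the stationary points

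**Theorem 2.4.** *Fix $K,\alpha,\rho,q$ and rationals $\beta\ge1$ and $\eta>0$. There are $\delta>0$ and a deterministic polynomial-time algorithm that outputs a list with the following property. For every $\delta$-stationary point $\xi$, some listed $\Delta$-valued point $\xi'$ satisfies $\|\xi_k-\xi'_k\|_J\le\eta$ for all $k$.*

*Proof.* We may decrease $\eta$, and we specify below how small it must be. Put $\delta=\eta^2$ and $M=\lceil\delta^{-2}\rceil$. Fix a finite rational $\delta$-net $\Delta_0\subset\Delta$ of $\Delta$.

At scale $L$, we keep a list of functions $I\to\Delta_0$ for each direction $k$ and each dyadic interval $I$ of length $L$. Call these lists $r$-*accurate* if, for every $\delta$-stationary $\xi$ and every $(k,I)$, the corresponding list has a member within $r$ of $\xi_k|_I$. At scale $1$, taking all of $\Delta_0$ gives $\eta$-accurate lists.

*The update operation.* Suppose that, for each cell $W$ and direction $k$, we have a list $\mathcal F_{W,k}$ that comes within $t$ of $D_{W,k}(\xi)$ for every $\delta$-stationary $\xi$. For each $(k,I)$, form all functions
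$$\Pi\Big(-\frac{\beta\kappa_{k,I}}M\sum_{i=1}^MF_i\Big),\qquad F_1,\dots,F_M\in\bigcup_{W\in\mathcal W_{k,I}}\mathcal F_{W,k},\tag{6}$$
and round their values to $\Delta_0$.

Fix a $\delta$-stationary $\xi$. By (4) and Lemma 2.1, some choice of the $F_i$ makes $(\kappa_{k,I}/M)\sum_iF_i$ lie within $C(t+\delta)$ of $g_k(\xi)|_I$. The map $\Pi$ is nonexpansive, and stationarity and rounding each add an error of at most $\delta$. The new lists are therefore $C\beta(t+\delta)$-accurate.

We use this operation in two ways. In both, $(\zeta_l)_{l\ne k}$ ranges over all tuples from the current lists for the intervals of $W$.

- The *corrected update* starts from $\eta$-accurate lists. It takes $\mathcal F_{W,k}$ to be the union of the lists from Lemma 2.2(b). Its output is $C_1\beta(\eta^2+\delta)$-accurate.
- The *plain update* starts from $r$-accurate lists, where $r\le1$. It takes $\mathcal F_{W,k}$ to consist of the local fields $D_{W,k}(\zeta)$ themselves. By Lemma 2.2(a), its output is $C_1\beta(r+\delta)$-accurate.

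Here $C_1$ is an integer depending only on $K,\alpha,\rho,q$, chosen so that also $C_1\ge1+\kappa_{k,I}$ for all $(k,I)$. We require
$$\eta\le\frac1{6C_1^2\beta^2}.$$

*One round.* Given $\eta$-accurate lists at scale $L/2$, we perform four steps.

1. Concatenate every pair of candidates on the two halves of each interval of length $L$. The resulting lists are $\eta$-accurate.
2. Apply the corrected update. The accuracy becomes $2C_1\beta\eta^2\le1$.
3. Apply the plain update. The accuracy becomes $C_1\beta(2C_1\beta\eta^2+\eta^2)\le3C_1^2\beta^2\eta^2\le\eta/2$.
4. From each list, greedily keep a maximal subset whose pairwise distances exceed $\eta/2$. The lists are again $\eta$-accurate.

*The size of the lists.* After step 3, every candidate is a rounding of a function (6) in which each $F_i$ is an actual local field. Replace each $F_i$ by a nearby member of the $\delta$-net from Proposition 2.4. This shows that every candidate is within
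$$\delta+\beta\kappa_{k,I}\delta\le C_1\beta\eta^2\le\eta/4$$
of one of at most $(CnL^{C'_\delta})^M$ fixed functions. No two candidates that survive step 4 are within $\eta/4$ of the same function. Hence each surviving list has at most $(Cn^{1+C'_\delta})^M$ members, whatever the sizes of the earlier lists.

Each round takes time polynomial in the size of the data and of its input lists, and all stored values lie in $\Delta_0$. The $\log_2n$ rounds therefore take polynomial time in total. At scale $n$ there are $2K$ lists, and we output their Cartesian product. □

*Remark 2.1.* The corrected update gains accuracy, but Proposition 2.4 does not apply to its output. The plain update returns the candidates to a set with a small net. The algorithm never constructs that net.

### 2.5 Recovering discrete solutions

We now allow vector-valued tables $\phi_p:[q]^K\to[-1,1]^R$ and write $\Phi(\xi)=n^{-2}\sum_p\phi_p(\xi)$. We identify an assignment with the point whose values are the corresponding vertices of $\Delta$. Constants may now also depend on $R$.

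**Theorem 2.5.** *Fix $K,\alpha,\rho,q,R$ and $\varepsilon>0$. In deterministic polynomial time, one can compute a list of assignments such that every assignment $\sigma$ satisfies $|\Phi(\sigma)-\Phi(\sigma')|\le\varepsilon$ for some listed $\sigma'$.*

*Proof.* Fix $\sigma$, and let $\xi^*$ minimize
$$\frac12|\Phi(\xi)-\Phi(\sigma)|^2+\frac1{2\beta n}\sum_{k,j}|\xi_k(j)|^2$$
over all $\Delta$-valued points. Put $\mathbf r=\Phi(\xi^*)-\Phi(\sigma)$. Comparison with $\xi=\sigma$ gives $|\mathbf r|^2\le2K/\beta$. Choose the constant $\beta$ so that this implies $|\mathbf r|\le\min\{\varepsilon/3,1/R\}$.

The first-order condition says that $\xi^*$ is $0$-stationary for the scalar tables $\langle\mathbf r,\phi_p\rangle$. Given $\eta$, let $\delta$ be as in Theorem 2.4. The field is linear in $\mathbf r$, with coefficients bounded by $C$. Hence $\xi^*$ is $\delta$-stationary for the tables $\langle\mathbf r',\phi_p\rangle$, for some $\mathbf r'$ in a fixed finite set of rational points of the unit $\ell_1$-ball.

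Run the algorithm of Theorem 2.4 for each such $\mathbf r'$. Some output $\xi$ satisfies $\|\xi_k-\xi_k^*\|_J\le\eta$ for all $k$. Since each strip contains at most $Cn$ sites, $|\Phi(\xi)-\Phi(\xi^*)|\le C\eta$. Choose $\eta$ so that this is at most $\varepsilon/3$.

It remains to round each output $\xi$. Draw the labels of an assignment $\sigma'$ independently from the distributions $\xi_k(j)$. Then $\mathbb E\,\Phi(\sigma')=\Phi(\xi)$. There are at most $Cn^2$ sites, and each shares a strip with at most $Cn$ sites. Thus
$$\mathbb E\,|\Phi(\sigma')-\Phi(\xi)|^2\le C/n.$$
This expectation is a sum, over pairs of sites, of terms involving at most $2K$ labels. The method of conditional expectations therefore finds, in polynomial time, an assignment with squared error at most $C/n$.

If $C/n\le(\varepsilon/3)^2$, the three errors sum to at most $\varepsilon$. Otherwise $n$ is bounded by a constant, and we list all assignments. □

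## 3 Global Optimization of IMRT Plans

### 3.1 The approximation scheme

Under (A1)–(A3), each voxel is reached by at most $\bar x:=4Kw^3$ beamlets. All doses therefore lie in $[0,\bar x]$. We may assume $K\ge3$, by adding directions without beamlets and replacing $\alpha$ by $\min\{\alpha,\pi/6\}$. We first treat finitely many intensity levels.

**Proposition 3.1.** *Fix $K,\alpha,w,Q,R$ and $\varepsilon>0$, and let (A1)–(A3) hold. Suppose we are given a nonempty set $Y\subseteq[\underline y,\bar y]$ of at most $Q$ levels, and functions $c_v:[0,\bar x]\to[-1,1]^R$ that can be evaluated in polynomial time. Put $\Psi(\mathbf y)=\sum_vc_v(x_v)$. In deterministic polynomial time, one can compute a list in $Y^{\mathcal B}$ such that every $\mathbf y\in Y^{\mathcal B}$ satisfies $|\Psi(\mathbf y)-\Psi(\mathbf y')|\le\varepsilon|\mathcal V|$ for some listed $\mathbf y'$.*

*Proof.* Let $B$ be a large integer and $\varepsilon'$ a small rational, both constant. In this proof, $C$ depends only on $K,w,R$. By averaging, there is $o\in[B]$ such that at most $(2w+1)Z/B$ slices lie within $w$ of $o+B\mathbb Z$. Discard the voxels in these slices.

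Group the beamlets into *blocks* according to the triple
$$\big(k(b),\ \lfloor s_b/B\rfloor,\ \lfloor(z_b-o)/B\rfloor\big).$$
A block has at most $wB^2$ beamlets, and so at most $q=Q^{wB^2}$ settings. Blocks with the same last index form a *slab*. By (A2), each remaining voxel receives dose from one slab only.

If $N<B$, each slab has a bounded number of beamlets that deposit any dose, and we list all their settings.

If $N\ge B$, we also discard each voxel for which some $\langle\mathbf u_k,(v_1,v_2)\rangle$ is within $w$ of $B\mathbb Z$. In each slice, these voxels lie in at most $CN/B$ bands of at most $CN$ voxels each. To a remaining voxel we associate the site $p=(v_1,v_2)/B$. Its dose depends only on the $K$ blocks of its slab with indices $(k,j_k(p))$.

Each slab is then an instance of §2.5. The labels are the block settings, repeated if necessary to give exactly $q$. We may take $\rho=9B^3$ and $n\le4N$. Theorem 2.5 gives a list that reproduces every possible contribution of the slab to $\Psi$ within $16\varepsilon'N^2$.

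In both cases, at most $C|\mathcal V|/B$ voxels are discarded, and at most $Z$ slabs contain remaining voxels. Round each listed contribution to the lattice $\varepsilon'N^2\mathbb Z^R$. Each coordinate of a contribution has absolute value at most $BN^2$, so the partial sums over slabs take $O(Z^R)$ values. Process the slabs in order, keeping one partial plan for each attainable rounded sum. Give any unassigned beamlet an arbitrary level in $Y$.

The resulting list has error at most $C(1/B+\varepsilon')|\mathcal V|$. Choose $B$ and $\varepsilon'$ so that this is at most $\varepsilon|\mathcal V|$. □

For a structure $S\subseteq\mathcal V$, the *dose-volume histogram* of a plan is the function $V_S(\mathbf y,t)=|\{v\in S:x_v>t\}|$. We can now prove our main result.

**Theorem 3.2.** *Fix $K,\alpha,w,m$ and $\varepsilon>0$. For instances satisfying (A1)–(A3), a deterministic polynomial-time algorithm computes a list of plans with the following property. For every plan $\mathbf y$, there is a listed plan $\mathbf y'$ such that*
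$$f_0(\mathbf y')\le f_0(\mathbf y)+\varepsilon|\mathcal V|,\qquad\nu_i(\mathbf y')\le\nu_i(\mathbf y)+\varepsilon|\mathcal V|\quad\forall i\in[m],\tag{7}$$
*and such that, for every $S\in\{\mathcal T,\mathcal H_1,\dots,\mathcal H_m\}$ and every $t\in\mathbb R$,*
$$V_S(\mathbf y,t+\varepsilon)-\varepsilon|\mathcal V|\ \le\ V_S(\mathbf y',t)\ \le\ V_S(\mathbf y,t-\varepsilon)+\varepsilon|\mathcal V|.\tag{8}$$

*Proof.* We may take $\varepsilon$ rational. Let $Y$ consist of $Q$ equally spaced levels from $\underline y$ to $\bar y$, where $Q=1+\lceil4\bar x^2/\varepsilon\rceil$.

Round each intensity of $\mathbf y$ down to $Y$, obtaining $\tilde{\mathbf y}$. Since $d_{vb}\ge0$, no dose increases, and so $\nu_i(\tilde{\mathbf y})\le\nu_i(\mathbf y)$. Each dose decreases by at most $\varepsilon/(4\bar x)$, and so $f_0(\tilde{\mathbf y})\le f_0(\mathbf y)+\varepsilon|\mathcal V|/2$.

Let the coordinates of $c_v(x)$ be
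$$\mathbf 1[v\in\mathcal T]\,\frac{(x-\mu)^2}{\bar x^2},\qquad\mathbf 1[v\in\mathcal H_i,\ x>\tau_i],\qquad\mathbf 1[v\in S,\ x>t],$$
for all $i$, all $m+1$ structures $S$, and all $t\in(\varepsilon/2)\mathbb Z\cap[0,\bar x]$. Their number is constant. Apply Proposition 3.1 with accuracy $\varepsilon/(2\bar x^2)$, and let $\mathbf y'$ be the listed plan that matches $\tilde{\mathbf y}$. Then (7) holds.

Moreover, the histograms of $\mathbf y'$ and $\tilde{\mathbf y}$ differ by at most $\varepsilon|\mathcal V|$ on all of $(\varepsilon/2)\mathbb Z$, since outside $[0,\bar x]$ they do not depend on the plan. For arbitrary $t$, take consecutive grid points $t_-\le t\le t_+$. By monotonicity,
$$V_S(\tilde{\mathbf y},t_+)-\varepsilon|\mathcal V|\le V_S(\mathbf y',t)\le V_S(\tilde{\mathbf y},t_-)+\varepsilon|\mathcal V|.$$
The doses of $\mathbf y$ and $\tilde{\mathbf y}$ differ by at most $\varepsilon/2$, which gives (8). □

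**Corollary 3.3.** *Under the assumptions of Theorem 3.2, the following can be found in polynomial time.*

*(a) For any $\lambda\ge0$, a plan whose objective value in (1) exceeds the global minimum by at most $(1+m\lambda)\varepsilon|\mathcal V|$.*

*(b) For any limits $a_1,\dots,a_m$ that some plan satisfies, a plan $\mathbf y'$ with $\nu_i(\mathbf y')\le a_i+\varepsilon|\mathcal V|$ for all $i$ and*
$$f_0(\mathbf y')\le\min\{f_0(\mathbf y):\ \nu_i(\mathbf y)\le a_i\ \ \forall i\}+\varepsilon|\mathcal V|.$$

*Proof.* For (a), take the best listed plan. For (b), minimize $f_0$ over the listed plans that meet the enlarged limits. In each case, apply (7) to an optimal plan. □

*Remark 3.1.* The proof of (7) applies when the indicator of $x_v>\tau_i$ is replaced by any nondecreasing, efficiently computable function with values in $[0,1]$. Corollary 3.3(a) therefore also holds for the Direct-DC approximation of (1) proposed in [1].

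### 3.2 Limits of approximation

NP-hardness of dose-volume planning is known [18]. The following elementary reduction shows that it persists under our geometric assumptions.

**Proposition 3.4.** *Problem (1) is NP-hard under (A1)–(A3) with two perpendicular beams, $w=2$ and $m=1$. Unless P = NP, the guarantee of Corollary 3.3(a) cannot be attained on these instances in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Take a loopless digraph on $[N]$. Let $F^*$ be the minimum size of a feedback arc set, which is NP-hard to compute [14]. Use one slice, with row intensities $y_i\in[0,1]$, column intensities $y'_j\in[0,1]$, and dose $y_i+y_j'$ at voxel $(i,j)$. Let the diagonal be the tumor, and let the arcs form the organ. Set $\mu=1$, $\tau_1=1-1/N$ and $\lambda=N^{-4}$.

Take an ordering of the vertices with $F^*$ backward arcs, and let $r_i$ be the rank of $i$. The plan $y_i=r_i/N$, $y_i'=1-y_i$ overdoses exactly the backward arcs. Its value is $\lambda F^*<N^{-2}$.

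Conversely, any plan with value below $N^{-2}$ has $|y_j+y'_j-1|<1/N$ for all $j$. Each arc $(i,j)$ that is not overdosed then satisfies
$$y_i\le1-1/N-y'_j<y_j.$$
The overdosed arcs thus form a feedback arc set. Hence the optimum is $\lambda F^*$, and any additive error below $N^{-4}$ determines $F^*$. □

The next result shows that sparsity of the dose matrix is not enough for an approximation scheme.

**Proposition 3.5.** *There is $\varepsilon_0>0$ such that, if $K$ and $\alpha$ are unrestricted, it is NP-hard to solve (1) within additive error $\varepsilon_0|\mathcal V|$ under (A1)–(A3). This holds with $w=m=\lambda=1$ and at most three beamlets reaching each voxel.*

*Proof.* Minimum vertex cover is APX-hard on cubic graphs [3]. Given such a graph with $t$ vertices, assign its vertices and edges to distinct voxels of a single slice with $|\mathcal V|=O(t)$. The edges form the tumor, with $\mu=1$. The vertices form the organ, with $\tau_1=0$.

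For each incident vertex and edge, create a beamlet with intensity in $[0,1]$. It has coefficient $1$ at these two voxels and $0$ elsewhere. Choose its ray to pass within distance $1$ of both voxels, with a different rational direction for each beamlet.

Let $S$ be the set of overdosed vertices of a plan. An edge with no endpoint in $S$ receives no dose and costs $1$. Adding one endpoint of each such edge to $S$ gives a vertex cover whose size is at most the objective value. Conversely, a cover gives a plan of no greater cost, by serving each edge from one of its covering endpoints.

Every cover has at least $t/2$ vertices, so an additive error of $\varepsilon_0|\mathcal V|$ is a relative error of $O(\varepsilon_0)$. □

## 4 Conclusions

For a fixed number of separated coplanar parallel beams with bounded beamlet density and penumbra, the cardinality model of IMRT planning has a deterministic additive approximation scheme. The scheme comes from a continuous approximation whose stationary points can all be listed to any fixed accuracy.

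The result concerns computational complexity. The exponent of the running time depends on all the fixed parameters, partly through the constants of the inverse theorem. Our proof does not cover divergent beams, non-coplanar beams, or hard dose limits on individual voxels. We leave these extensions open, along with the question of whether the exponent can be made independent of $\varepsilon$.

## A Proof of Lemma 2.3

The arguments in this appendix are standard in higher-order Fourier analysis [10, 12, 13]. We give them in the form needed for real directions.

For a bounded, measurable, compactly supported $h:\mathbb R\to\mathbb R$, define
$$U_d(h)=\int_{\mathbb R\times\mathbb R^d}\ \prod_{\mathbf e\in\{0,1\}^d}h(s+\mathbf e\cdot\mathbf t)\,ds\,d\mathbf t.$$
Then $U_1(h)=(\int h)^2$ and $U_{d+1}(h)=\int U_d\big(h\,h(\cdot+t)\big)\,dt$. For a finitely supported $h:\mathbb Z\to\mathbb R$, let $U_d^{\mathbb Z}(h)$ be the corresponding sum.

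### A.1 Reduction to a Gowers norm

**Lemma A.1.** *Let $2\le r\le K$. Let $h_1,\dots,h_r:\mathbb R\to[-1,1]$ be measurable, each supported in an interval of length $L$. Then, with $C$ depending only on $K$ and $\alpha$,*
$$\Big|\frac1{L^2}\int_{\mathbb R^2}\prod_{k=1}^rh_k(\langle\mathbf u_k,x\rangle)\,dx\Big|^{2^{r-1}}\le C\,\frac{U_{r-1}(h_1)}{L^r}.$$

*Proof.* By scaling, take $L=1$, and call the integral $\Lambda$. For $r=2$, a change of variables gives $|\Lambda|\le|\int h_1|/\sin\alpha$.

For $r>2$, let $\mathbf v$ be a unit vector perpendicular to $\mathbf u_r$, and put $b_k=\langle\mathbf u_k,\mathbf v\rangle$. Then $|b_k|\ge\sin\alpha$ for $k<r$. Integrate first along $\mathbf v$, and apply Cauchy–Schwarz in the variable $\langle\mathbf u_r,x\rangle$. This gives
$$\Lambda^2\le\int_{\mathbb R}\int_{\mathbb R^2}\prod_{k<r}h_k(\langle\mathbf u_k,x\rangle)\,h_k(\langle\mathbf u_k,x\rangle+tb_k)\,dx\,dt.$$
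The inner integral vanishes unless $|t|\le1/\sin\alpha$. Raise both sides to the power $2^{r-2}$. Hölder's inequality and the induction hypothesis give
$$|\Lambda|^{2^{r-1}}\le C\int U_{r-2}\big(h_1\,h_1(\cdot+tb_1)\big)\,dt=\frac{C}{|b_1|}U_{r-1}(h_1).\qquad\square$$

Now let $\tilde h(s)=h(\lfloor s+a\rfloor)$, where $h$ is a finitely supported function on $\mathbb Z$. We claim that
$$U_d(\tilde h)\le U_d^{\mathbb Z}(h).\tag{9}$$
By translation, take $a=0$. Split each variable of $U_d$ into its integer and fractional parts. For fixed fractional parts, the sum over the integer parts has the form
$$\sum_{s,\mathbf t}\prod_{\mathbf e}h_{\mathbf e}(s+\mathbf e\cdot\mathbf t),$$
where each $h_{\mathbf e}$ is an integer translate of $h$. The Gowers–Cauchy–Schwarz inequality [10] bounds this by $\prod_{\mathbf e}U^{\mathbb Z}_d(h_{\mathbf e})^{1/2^d}=U_d^{\mathbb Z}(h)$. Integrating over the fractional parts proves (9).

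By Lemma A.1 and (9), the hypothesis of Lemma 2.3 implies
$$U^{\mathbb Z}_{K-1}(h_1)\ge\delta L^K\tag{10}$$
for some $\delta>0$ depending only on $\eta,K,\alpha$.

### A.2 A polynomial family of test functions

A nilmanifold of step at most $s$ is a quotient $G/\Gamma$. Here $G$ is a connected, simply connected nilpotent Lie group of step at most $s$, and $\Gamma$ is a discrete cocompact subgroup.

**Theorem A.2** (Green, Tao and Ziegler [13, Conjecture 1.2 and Theorem 1.3], with the earlier cases cited there). *For $s\ge1$ and $\delta>0$, there are constants $c,C>0$ and finitely many nilmanifolds of step at most $s$, each with a smooth Riemannian metric, such that the following holds for every $L$. If $h:[L]\to[-1,1]$ satisfies $U^{\mathbb Z}_{s+1}(h)\ge\delta L^{s+2}$, then*
$$\Big|\frac1L\sum_{j=1}^Lh(j)\overline{F(g^jx)}\Big|\ge c$$
*for one of these nilmanifolds $G/\Gamma$, some $g\in G$ and $x\in G/\Gamma$, and some $C$-Lipschitz function $F:G/\Gamma\to\mathbb C$ with $|F|\le1$.*

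*Proof of Lemma 2.3.* Translate $I$ to $[L]$. By (10), Theorem A.2 applies to $h_1$ with $s=K-2\ge1$. It remains to approximate all the sequences $F(g^jx)$ by polynomially many. Fix one of the nilmanifolds. Constants below may depend on it and on $c,C$.

Let $G_0=G_1=G$ and $G_{i+1}=[G,G_i]$. We use two standard facts [12, 13]. First, $\Gamma\cap G_i$ is cocompact in $G_i$. Second, the sequences
$$P(j)=g_0\,g_1^{\binom j1}\cdots g_s^{\binom js},\qquad g_i\in G_i,$$
form a group under pointwise multiplication. In particular, $g^jx=P(j)\Gamma$ for such a sequence $P$.

For $i=0,\dots,s$ in turn, multiply $P(j)$ on the right by $\gamma^{\binom ji}$, where $\gamma\in\Gamma\cap G_i$. The cosets $P(j)\Gamma$ do not change. Evaluating at $j=0,\dots,i$ shows that $g_0,\dots,g_{i-1}$ do not change either, while $g_i$ becomes $g_i\gamma$. We can thus place each $g_i$ in a fixed compact subset of $G_i$.

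In exponential coordinates, the group law is polynomial. For two such sequences, $\log(P(j)P'(j)^{-1})$ is therefore a polynomial in $j$, the $\log g_i$ and the $\log g_i'$. It vanishes when the coefficients agree. If these coordinates are bounded and differ by at most $t$, its norm on $[L]$ is at most $L^{O(1)}t$. Left multiplication by $\exp X$ moves points of the compact manifold $G/\Gamma$ by $O(|X|)$.

It follows that rounding each $\log g_i$ to a grid of mesh $L^{-C'}$, for a large constant $C'$, changes $F(P(j)\Gamma)$ by at most $c/4$ on $[L]$. There are $L^{O(1)}$ rounded sequences. By the Arzelà–Ascoli theorem, we may also replace $F$ by one of a bounded number of functions of modulus at most $1$, with uniform error at most $c/4$.

We obtain $L^{O(1)}$ sequences, independent of $h_1$, one of which has correlation at least $c/2$ with $h_1$. Let $\mathcal Z$ consist of their real and imaginary parts. Then $|\langle h_1,\psi\rangle_I|\ge c/4$ for some $\psi\in\mathcal Z$. □
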